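\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\D}{\mathbb D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Var}{Var}

\title{A direct proof of well-posedness for Lipschitz 2BSDE\\ with erratic horizon}
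\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a self-contained proof of the existence and decomposition theorem of Gennaro and Mastrolia for second-order BSDEs stopped at an exogenous default time, together with uniqueness and comparison. The setting is theirs: an analytic family of continuous semimartingale laws, stable under conditioning and pasting; a common default intensity with a uniform BMO-type bound; and a Lipschitz driver whose auxiliary ordinary BSDE is solvable under each law. We show that, under each law, one stochastic exponential turns the value process into an ordinary supermartingale. This removes nonlinear crossing inequalities and reflected BSDEs from the argument. Measurability in the law is obtained without Picard iteration. For square-integrable data, the solution has uniformly bounded moments of every order below two. The bound of order two in the original statement fails without a further hypothesis. We give a counterexample, and we prove that bound under additional integrability conditions of the usual type.
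\end{abstract}

\section{Introduction}

\subsection{Second order BSDE and their construction}

A second-order backward stochastic differential equation (2BSDE) is a BSDE that holds under every measure of a non-dominated family $\cP_0$, up to a nondecreasing process subject to a minimality condition. Well-posedness was proved by Soner, Touzi and Zhang \cite{STZ} for regular data, and by Possama\"i, Tan and Zhou \cite{PTZ} for measurable data. Lin, Ren, Touzi and Yang \cite{LRTY} treated horizons that are stopping times. Possama\"i, Rodrigues and Saplaouras \cite{PRS1,PRS2} allow jumps and stochastic Lipschitz coefficients.

The existence proofs in \cite{PTZ} and \cite{PRS1,PRS2} have four stages.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Picard's iteration is carried out measurably in the underlying law.
\item The supremum of the BSDE solutions is shown to satisfy a nonlinear dynamic programming principle.
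\item Its paths are regularized by a crossing inequality for nonlinear supermartingales. This stage is delicate; see the introduction of \cite{PRS1}.
\item The regularized process is decomposed by a nonlinear Doob--Meyer theorem in the spirit of \cite{Peng}, which is derived from the theory of reflected BSDEs; see also \cite{BPT}.
\end{enumerate}

\subsection{BSDE and 2BSDE with erratic horizon}

A horizon is called erratic when it is a default time $\tau$ that cannot be observed in the filtration of the state. Under one measure, a BSDE with such a horizon is solved by stopping an auxiliary BSDE that has no default jump \cite{KLN}. Gennaro and Mastrolia \cite[Theorem 1]{GM} extend this decomposition to 2BSDEs, when the conditional law of $\tau$ is the same in all models. The stopping argument is short. The substance of their theorem is the solvability of the auxiliary 2BSDE, whose Lipschitz coefficient in $y$ is unbounded. They obtain it from the work of Possama\"i, Rodrigues and Saplaouras, so their proof rests on (a)--(d).

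\subsection{Contribution: a proof by ordinary supermartingales}

\paragraph{Contribution and structure.}
We prove the theorem, including the solvability of the auxiliary 2BSDE, without quoting any result on 2BSDEs, reflected BSDEs or nonlinear expectations. Section~\ref{sec:frame} gives the hypotheses. They are those of \cite[Theorem 1]{GM}, read as explained in Remark~\ref{rem:reading}. Section~\ref{sec:main} proves existence and the decomposition (Theorem~\ref{thm:main}), comparison (Theorem~\ref{thm:comp}) and uniqueness (Corollary~\ref{cor:unique}).

One assertion of \cite{GM} has to be corrected. Under its hypotheses we obtain uniform moments of all orders $q<2$, and Appendix~\ref{app} shows that $q=2$ can fail. Theorem~\ref{thm:main}(2) recovers the weighted $L^2$ spaces of \cite{GM} under additional conditions on the data.

\paragraph{Method and its sources.}
Two observations replace (a)--(d). First, once a candidate solution is fixed, a BSDE amounts to countably many linear constraints on the law. This gives measurability (Lemma~\ref{lem:meas}). Second, linearizations chosen separately on each time interval can be merged into a single one by convexity (Lemma~\ref{lem:one}). Used once, this lemma gives the path regularity, the semimartingale property and the estimates. Used again, it shows that $K$ is nondecreasing. We treat only continuous state processes, as in \cite{GM}, and do not recover the results on jumps in \cite{PRS1,PRS2}.

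Many ingredients are known. Linearization is from \cite{EPQ}, and linearizations are concatenated along a grid in \cite{CP}. Convexity and closedness of sets of Girsanov densities go back to \cite{Benes}; see also \cite{CE}. Passing from grids to continuous time by convex combinations is the method of \cite{BSV}. The value process, its right limit and the aggregation of $Z$ follow \cite{STZ,PTZ}. The selection argument follows \cite{NvH}, the conditioning of martingale constraints \cite{SV}, and the maximal inequality by pasting \cite{STZG}. A small loss of integrability is also accepted in \cite{LRTY}, and supersolutions are estimated through the classical Doob--Meyer inequality in \cite{BPTZ}. The decomposition at default is that of \cite{KLN,GM}.

\section{Mathematical framework and definitions}\label{sec:frame}

\subsection{Probabilistic framework}

Let $\Omega$ be the Skorokhod space of paths $[0,T]\to\mathbb R^d$ null at $0$, with canonical process $X$ and raw filtration $\F$. Put $\cF_t^+=\bigcap_{s>t}\cF_s$ for $t<T$, and $\cF_T^+=\cF_T$. Let $\cP_t^W$ be the set of laws $\p$ under which
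\[
dX_s=\mu^\p_s\,ds+dX^{c,\p}_s,\qquad d\langle X^{c,\p}\rangle_s=\hat\sigma_s\,ds\qquad\text{on }[t,T],
\]
with $\mu^\p$ predictable and $X^{c,\p}$ a continuous local martingale. Here $\hat\sigma$ is the pathwise density of the quadratic variation. It is predictable, may be degenerate, and does not depend on $\p$. We use Karandikar's theorem \cite{Kar} in the following form: the bracket at time $r$ of two c\`adl\`ag semimartingales is a.s.\ a fixed Borel function of their paths on $[0,r]$, whatever the measure. We write $|z|_s=(z\cdot\hat\sigma_sz)^{1/2}$, and $\p^\rho_\omega$ for the regular conditional law of $\p$ given $\cF_\rho$.

\begin{assumption}\label{ass:P}
We are given sets $\cP(t,\omega)\subset\cP_t^W$, with $\cP_0:=\cP(0,\omega)$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\cP(t,\omega)=\cP(t,\omega_{\cdot\wedge t})$, its elements are carried by $\{X_{\cdot\wedge t}=\omega_{\cdot\wedge t}\}$, and the graph $\{(t,\omega,\Q):\Q\in\cP(t,\omega)\}$ is analytic;
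\item if $\p\in\cP_0$ and $\rho\le T$ is an $\F$-stopping time, then $\p^\rho_\omega\in\cP(\rho(\omega),\omega)$ for $\p$-a.e.\ $\omega$;
\item if moreover $(\Q_\omega)$ is an $\cF_\rho$-measurable kernel with $\Q_\omega\in\cP(\rho(\omega),\omega)$ for $\p$-a.e.\ $\omega$, then $\int\Q_\omega\,\p(d\omega)\in\cP_0$.
\end{enumerate}
\end{assumption}

Let $\F^\p$ be the usual augmentation of $\F$. Let $\cF_t^{\cP_0+}$ be the intersection of the $\p$-completions of $\cF_s$ over $\p\in\cP_0$ and $s>t$ (with $s=T$ if $t=T$). Set
\[
\cP_0(t,\p)=\{\p'\in\cP_0:\ \p'=\p\text{ on }\cF_t^+\}.
\]
Such a $\p'$ agrees with $\p$ on $\cF_t^{\cP_0+}$. Indeed, a set in this $\sigma$-field coincides under both measures with some $A_n\in\cF_{(t+1/n)\wedge T}$, and hence with $\limsup A_n\in\cF_t^+$. We always take $\cF_t^+$-measurable versions of conditional expectations given $\cF_t^+$, so that inequalities at time $t$ pass from $\p'$ to $\p$.

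\subsection{Enlargement of filtration}

As in \cite{BZ}, the default time lives on a product space. We let $\tau$ be the second coordinate of $\Omega\times((0,T]\cup\{\infty\})$, where $\infty$ means survival beyond $T$. Put $H_t=\ind_{\tau\le t}$, and let $\G$ be the right-continuous filtration generated by $X$ and $H$. Define $\G^\p$ and $\G^{\cP_0+}$ as above. The density hypothesis of \cite{GM} enters only through the first formula below, which it implies.

\begin{assumption}\label{ass:tau}
There are an $\F$-predictable $\lambda\ge0$, with $\Lambda=\int_0^\cdot\lambda_sds$, and constants $\hat p>1$, $c_0>0$ such that for all $\p\in\cP_0$, $t\le T$ and $\G$-stopping times $\rho\le T$,
\[
\p(\tau>t\mid\cF_T)=e^{-\Lambda_t},\qquad \E^\p\Big[\int_\rho^T\lambda_s^{\hat p}\,ds\,\Big|\,\cG_\rho\Big]\le c_0 .
\]
\end{assumption}

The energy inequality \cite[Chapter VI]{DM} bounds the $n$th conditional moment of $\int_t^T\lambda_s^{\hat p}ds$ by $n!\,c_0^n$. Since $k\lambda-\lambda^{\hat p}/(2c_0)$ is bounded above, it follows that
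\begin{equation}\label{eq:exp}
\E^\p\big[e^{k(\Lambda_T-\Lambda_t)}\,\big|\,\cG_t\big]\le c_k\qquad\text{for every }k>0.
\end{equation}
Constants never depend on $\p$. We use the following textbook properties of this construction under a single measure \cite[Chapters 5 and 6]{BR}.
\begin{itemize}[itemsep=0pt]
\item Every $\F^\p$-martingale is a $\G^\p$-martingale (immersion), and so is $H-\Lambda_{\cdot\wedge\tau}$.
\item A c\`adl\`ag process that is $\F^\p$-adapted or $\G^\p$-predictable a.s.\ does not jump at $\tau$.
\item For $\zeta\ge0$, we have $\E^\p[\zeta|\cG_t]=e^{\Lambda_t}\E^\p[\zeta\ind_{t<\tau}|\cF_t^+]$ on $\{t<\tau\}$.
\end{itemize}
The sections $A^u=\{\omega:(\omega,u)\in A\}$ of a set $A\in\cG_t$ lie in $\cF_t^+$ and equal $A^\infty$ for $u>t$. Hence
\[
\p(A)=\int_0^t\E^\p[\ind_{A^u}\lambda_ue^{-\Lambda_u}]\,du+\E^\p[\ind_{A^\infty}e^{-\Lambda_t}].
\]
So $\cP_0(t,\p)$ is also the set of measures in $\cP_0$ that agree with $\p$ on $\cG_t$, and therefore on $\cG_t^{\cP_0+}$.

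\subsection{Spaces}

Write $Y^*=\sup_{t\le T}|Y_t|$, and $\Var(K)$ for the total variation of $K$ on $[0,T]$. Put $\D_n=\{kT2^{-n}:0\le k\le2^n\}$ and $\D=\bigcup_n\D_n$.

Fix $p>1$; the case of \cite{GM} is $p=2$. A family $(\zeta^\p)_{\p\in\cP_0}$ belongs to $L^{p-}$ if $\sup_\p\E^\p|\zeta^\p|^q<\infty$ for all $q\in(1,p)$. By H\"older's inequality, $L^{p-}$ is stable under multiplication by variables with uniformly bounded moments of all orders, such as $e^{k\Lambda_T}$. For $\chi>0$, the spaces of \cite{GM} correspond to the finiteness of
\begin{equation}\label{eq:norm}
\sup_{\p\in\cP_0}\E^\p\Big[\sup_te^{\chi\Lambda_t}|Y_t|^2+\int_0^Te^{\chi\Lambda_s}\big((|Z_s|_s^2+|U_s|^2)\,ds+d[M^\p]_s\big)+(K^\p_T)^2\Big].
\end{equation}

We recall the Garsia--Neveu lemma \cite[Chapter VI]{DM}. If $A$ is predictable, nondecreasing and null at $0$, and $\E[A_T-A_\rho|\cF_\rho]\le\E[\zeta|\cF_\rho]$ for all stopping times $\rho$, then $\|A_T\|_q\le q\|\zeta\|_q$. This holds in any filtration satisfying the usual conditions. Together with the Burkholder--Davis--Gundy inequalities, it shows that the Doob--Meyer decomposition $S=S_0+L-A$ of a c\`adl\`ag local supermartingale satisfies
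\begin{equation}\label{eq:DM}
\|A_T\|_q+\big\|[L]_T^{1/2}\big\|_q\le c_q\|S^*\|_q,\qquad q>1.
\end{equation}

\subsection{Formulation and definition}

Let $\xi$ be $\cG_{T\wedge\tau}$-measurable. Then $\xi=\xi^b\ind_{T<\tau}+\xi^a_\tau\ind_{\tau\le T}$ a.s.\ under every $\p$. Here $\xi^b=\xi(\cdot,\infty)$, and $\xi^a$ is an $\F$-predictable process equal for a.e.\ $t$ to the progressive process $\xi(\cdot,t)$. Given a Borel function $f$, set
\[
F^\p_s(y,z,u)=f(s,X_{\cdot\wedge s},y,z,u,\hat\sigma_s,\mu_s^\p,\lambda_s),\qquad g^\p_s(y,z)=-F_s^\p(y,z,\xi^a_s-y),
\]
and $g^{\p,0}=g^\p(0,0)$. The 2BSDE with erratic horizon is
\begin{equation}\label{eq:erratic}
Y_t=\xi-\int_{t\wedge\tau}^{T\wedge\tau}\Big(F^\p_s(Y_s,Z_s,U_s)\,ds+Z_s\cdot dX_s^{c,\p}+U_s\,dH_s+dM^\p_s-dK^\p_s\Big).
\end{equation}
The auxiliary 2BSDE has terminal condition $Y_T=\xi^b$ and dynamics
\begin{equation}\label{eq:aux}
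dY_s=-g_s^\p(Y_s,Z_s)\,ds+Z_s\cdot dX_s^{c,\p}+dM_s^\p-dK_s^\p,\qquad [M^\p,X]=0.
\end{equation}
The auxiliary BSDE is the same equation under a single $\p$, in $\F^\p$, with $K^\p=0$.

\begin{definition}\label{def:sol}
A solution of \eqref{eq:erratic} consists of a $\G^{\cP_0+}$-progressive $Y$, of $\G^{\cP_0+}$-predictable $Z,U$ vanishing after $\tau$, and of c\`adl\`ag processes $M^\p,K^\p$, null at $0$ and stopped at $\tau$, such that:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item under each $\p\in\cP_0$, $Y$ is a.s.\ c\`adl\`ag, \eqref{eq:erratic} holds, $M^\p$ is a $\G^\p$-local martingale with $[M^\p,X]=[M^\p,H]=0$, and $K^\p$ is $\G^\p$-predictable, nondecreasing and integrable;
\item $\sup_\p\E^\p[(Y^*)^q]<\infty$ for some $q>1$;
\item $\essinf_{\p'\in\cP_0(t,\p)}\E^{\p'}[K_T^{\p'}-K_t^{\p'}|\cG_t]=0$, $\p$-a.s., for all $t$ and $\p\in\cP_0$.
\end{enumerate}
Solutions of the auxiliary 2BSDE are defined likewise, with $\F^+$ in place of $\G$ and without $U,H,\tau$.
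\end{definition}

\begin{assumption}\label{ass:data}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For some $C>0$, changing $(y,z,u)$ into $(y',z',u')$ changes $f(s,\omega,y,z,u,\Sigma,m,\ell)$ by at most $C(|y-y'|+|\Sigma^{1/2}(z-z')|+\ell|u-u'|)$.
\item $|\xi|+\int_0^T|F_s^\p(0,0,0)|\,ds\in L^{p-}$.
\item For each $\p\in\cP_0$, the auxiliary BSDE has a solution $(\cY^\p,\cZ^\p,\mathcal M^\p)$ with $(\cY^\p)^*$ and $(\int_0^T|\cZ_s^\p|_s^2ds)^{1/2}$ in $L^q(\p)$ for all $q<p$.
\end{enumerate}
\end{assumption}

By (i), $g^\p$ is Lipschitz with coefficient $C(1+\lambda)$ in $y$, and with coefficient $C$ in $z$ for $|\cdot|_s$. Moreover $|\xi^b|+\int_0^T\lambda_s|\xi^a_s|ds\le e^{\Lambda_T}\E^\p[|\xi|\,|\,\cF_T]$, so (ii) gives
\begin{equation}\label{eq:data}
|\xi^b|+\int_0^T|g_s^{\p,0}|\,ds\in L^{p-}.
\end{equation}

\begin{remark}\label{rem:reading}
Theorem 1 of \cite{GM} assumes (i), a square-integrable solution in (iii), and bounds which imply
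\[
\sup_\p\E^\p\Big[|\xi|^2+\int_0^Te^{-\hat\chi\Lambda_s}|F_s^\p(0,0,0)|^2ds\Big]<\infty\quad\text{for some }\hat\chi>0.
\]
By \eqref{eq:exp}, this gives (ii) with $p=2$. We have fixed the reading of four points. The martingale $M^\p$ is orthogonal to $X$ and $H$, since otherwise $Z$ and $U$ are undetermined. The factor $\hat\sigma^{1/2}$ is counted once, whereas \cite{GM} prints it both in the argument of $F^\p$ and in the Lipschitz bound. The bound on $\lambda$ is uniform in $\p$, as it is used in \cite[Appendix A]{GM}. Kernels in Assumption~\ref{ass:P}(iii) are constrained almost everywhere, as in \cite{NvH}.
\end{remark}

\section{Existence, uniqueness and comparison}\label{sec:main}

Assumptions~\ref{ass:P}--\ref{ass:data} are in force throughout. We drop the superscript $\p$ when the measure is fixed.

\subsection{Linearization under a fixed measure}

Fix $\p\in\cP_0$ and put $\kappa=(C+1)(1+\lambda)$. A \emph{weight} is a solution of
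\[
d\Gamma_s=\Gamma_s(\alpha_s\,ds+\beta_s\cdot dX^c_s),\quad\Gamma_0=1,\qquad\text{with }|\alpha_s|\le\kappa_s,\ |\beta_s|_s\le C,
\]
where $\alpha,\beta$ are $\F^\p$-predictable. Weights are continuous and positive. Write $\Gamma_{t,s}=\Gamma_s/\Gamma_t$. By \eqref{eq:exp} and the bound on $\beta$,
\begin{equation}\label{eq:mom}
\E\Big[\sup_{s\ge t}\Gamma_{t,s}^{\,m}\,\Big|\,\cF_t^+\Big]\le c_m\qquad\text{for every }m\in\mathbb R,
\end{equation}
uniformly over weights. The same holds for weights in $\G^\p$, given $\cG_t$. We often combine \eqref{eq:mom} with the following consequence of H\"older's inequality, in which the measure may depend on $n$:
\begin{equation}\label{eq:holder}
\begin{gathered}
\text{if }\E|\zeta_n|\to0,\ (\zeta_n)\text{ is bounded in some }L^q\text{ with }q>1,\\
\text{and }(\gamma_n)\text{ is bounded in every }L^m,\ m<\infty,\text{ then }\E|\gamma_n\zeta_n|\to0.
\end{gathered}
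\end{equation}

Every special semimartingale $Y$ in $\F^\p$ can be written in the form \eqref{eq:aux}. The Kunita--Watanabe decomposition of its local martingale part gives $Z$ and $M$. The equation then defines a predictable process $K$ of finite variation, null at $0$, which we call the \emph{defect} of $Y$. For instance, $\cY^\p$ has defect $0$, and the zero process has defect $-\int_0^\cdot g^0_sds$.

\begin{lemma}\label{lem:lin}
Let $Y,Y'$ have defects $K,K'$, and suppose that $(Y-Y')^*+\Var(K-K')\in L^q$ for some $q>1$. Then $\Gamma(Y-Y')+\int_0^\cdot\Gamma\,d(K-K')$ is a martingale for some weight $\Gamma$.
\end{lemma}

\begin{proof}
With $0/0=0$, take predictable versions of
\begin{equation}\label{eq:ab}
\alpha=\frac{g(Y,Z)-g(Y',Z)}{Y-Y'},\qquad\beta=\frac{g(Y',Z)-g(Y',Z')}{|Z-Z'|_s^2}\,(Z-Z').
\end{equation}
Then $g(Y,Z)-g(Y',Z')=\alpha(Y-Y')+\beta\cdot\hat\sigma(Z-Z')$, so the drift vanishes by the product rule. The resulting local martingale has an integrable supremum, because $\Gamma^*$ has moments of all orders.
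\end{proof}

Taking $Y=\cY^\p$ and $Y'=0$ gives a weight such that
\begin{equation}\label{eq:rep}
\cY^\p_t=\E^\p\Big[\Gamma_{t,r}\cY_r^\p+\int_t^r\Gamma_{t,s}g_s^{\p,0}\,ds\,\Big|\,\cF_t^+\Big],\qquad t\le r\le T.
\end{equation}
With $r=T$, \eqref{eq:data}, \eqref{eq:mom} and Doob's inequality give $(\cY^\p)^*\in L^{p-}$.

\begin{lemma}[One weight for all intervals]\label{lem:one}
Let $q>1$ and $W_r\in L^q(\cF_r)$ for $r\in\D$. Let $J$ be predictable and c\`adl\`ag, with $\Var(J)\in L^q$. Suppose that for all $t<r$ in $\D$,
\begin{equation}\label{eq:local}
\inf_{\Gamma}\ \E\bigg[\Big(\E\Big[\Gamma_{t,r}W_r+\int_t^r\Gamma_{t,s}\,dJ_s\,\Big|\,\cF_t\Big]-W_t\Big)^+\bigg]=0,
\end{equation}
where the infimum runs over all weights. Then there is a weight $\Gamma$ for which $S^\Gamma_r=\Gamma_rW_r+\int_0^r\Gamma\,dJ$ is a supermartingale in $(\cF_r)_{r\in\D}$.
\end{lemma}

\begin{proof}
As $\Gamma$ and $J$ are predictable, $S_r^\Gamma$ is $\cF_r$-measurable up to null sets. On each interval of $\D_n$, use the coefficients of a weight that nearly attains \eqref{eq:local}. This defines a weight $\Gamma^n$. On such an interval $(t,r]$, the conditional increment of $S^{\Gamma^n}$ is at most $\Gamma^n_t$ times the positive part in \eqref{eq:local}. By \eqref{eq:mom} and \eqref{eq:holder}, we can therefore arrange that
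\begin{equation}\label{eq:grid}
\E\big[\ind_A(S_r^{\Gamma^n}-S_t^{\Gamma^n})\big]\le1/n\qquad\text{for all }t<r\text{ in }\D_n\text{ and }A\in\cF_t.
\end{equation}
Since $S^\Gamma$ is linear in $\Gamma$, \eqref{eq:grid} remains true for every convex combination of $\Gamma^n,\Gamma^{n+1},\dots$

The weights are exactly the processes
\begin{equation}\label{eq:convex}
\Gamma=1+\int_0^\cdot\kappa_s\varphi_s\,ds+\int_0^\cdot\psi_s\cdot dX_s^c\qquad\text{with }|\varphi_s|\le\Gamma_s,\ |\psi_s|_s\le C\Gamma_s,
\end{equation}
as one sees by setting $\alpha=\kappa\varphi/\Gamma$ and $\beta=\psi/\Gamma$. They thus form a convex set. The pairs $(\varphi,\psi)$ are bounded in the Hilbert space of predictable processes with squared norm $\E\int_0^T(\kappa_s\varphi_s^2+|\psi_s|_s^2)ds$. By weak compactness and Mazur's lemma, after passing to convex combinations as above, $(\varphi^n,\psi^n)$ converges in this space. Then $\Gamma^n$ converges uniformly in probability to a process $\Gamma$ that again satisfies \eqref{eq:convex}. By \eqref{eq:mom}, $(\Gamma^n-\Gamma)^*\to0$ in every $L^m$. Let $n\to\infty$ in \eqref{eq:grid}.
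\end{proof}

\subsection{Dependence on the measure}

A function $v$ is upper semianalytic if all the sets $\{v>x\}$ are analytic. Projections of analytic sets are analytic, and analytic sets are universally measurable. By the Jankov--von Neumann theorem, an analytic subset of a product of two Polish spaces has a universally measurable selector on its projection. See \cite[Chapter 7]{BS} for these facts.

\begin{lemma}\label{lem:meas}
For each $t\in\D$ there is an upper semianalytic function $v_t$ on the set of laws on $\Omega$ such that, for every $\p\in\cP_0$,
\[
v_t(\p^t_\omega)=\E^\p[\cY_t^\p|\cF_t](\omega)\qquad\text{for $\p$-a.e.\ }\omega.
\]
\end{lemma}

\begin{proof}
For $t=T$, take $v_T(\Q)=\E^\Q[\xi^b]$ if $\xi^b\in L^1(\Q)$, and $-\infty$ otherwise. Now let $t<T$ and fix $q\in(1,p)$.

\smallskip
\emph{Step 1. Coding the candidates.}
Choose countable algebras generating $\cF_r$ and increasing in $r\in\D$. Call $(r,r']\times A$ a rectangle if $t\le r<r'$ lie in $\D$ and $A$ lies in the algebra at time $r$. The rectangles generate the predictable $\sigma$-field on $(t,T]\times\Omega$. Enumerate as $(e_j)$ the linear combinations of their indicators with rational coefficients in $\mathbb R\times\mathbb R^d\times\mathbb R^d$. For a \emph{code} $\nu\in\mathbb N^{\mathbb N}$, let $(y,z,m)=\lim_ke_{\nu(k)}$ where the limit exists, and $0$ elsewhere. This is jointly Borel in $(\nu,s,\omega)$. For any given $\p$, every predictable triple is $ds\otimes\p$-a.e.\ of this form. Put
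\begin{gather*}
h_s=-f(s,X_{\cdot\wedge s},y_s,z_s,\xi^a_s-y_s,\hat\sigma_s,m_s,\lambda_s),\qquad\eta_s=\xi^b+\int_s^Th_u\,du,\\
\bar X_s=X_s-X_t-\int_t^sm_u\,du,\qquad\rho_n=T\wedge\inf\Big\{s\ge t:|X_s-X_t|+\int_t^s(|m_u|+|\hat\sigma_uz_u|)\,du>n\Big\}.
\end{gather*}
Signed integrals are set to $0$ when they do not converge absolutely.

\smallskip
\emph{Step 2. The equation as a list of constraints.}
Say that $\nu$ \emph{solves under} $\Q$ if $\int_t^T(|m|+|\hat\sigma z|)ds<\infty$ a.s., if $|\xi^b|+\int_t^T(|y|+|h|)ds\in L^q(\Q)$, and if for all rectangles $B$ and all $n$ the variables
\begin{equation}\label{eq:tests}
\int_t^{\rho_n}\ind_B\,d\bar X,\qquad\int_t^T\ind_B(y_s-\eta_s)\,ds,\qquad\eta_t\int_t^{\rho_n}\ind_B\,d\bar X-\int_t^{\rho_n}\ind_B\hat\sigma_sz_s\,ds
\end{equation}
are $\Q$-integrable with mean zero. The integrals against $\bar X$ are plain increments, so these are countably many Borel conditions on $(\Q,\nu)$. Hence
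\[
v_t(\Q)=\sup\{\E^\Q[\eta_t]:\nu\text{ solves under }\Q\},\qquad\sup\emptyset=-\infty,
\]
is upper semianalytic.

Let $\Q\in\cP_t^W$, and assume the two integrability conditions. Let $N_s=\E^\Q[\eta_t|\cF_s^+]$ and $Y=N-\int_t^\cdot h_sds$. Then $Y^*\in L^q(\Q)$ and $Y_T=\xi^b$. The first family in \eqref{eq:tests} is centered exactly when the bounded processes $\bar X_{\cdot\wedge\rho_n}$ are martingales, that is, when $m=\mu^\Q$ a.e. The second is centered exactly when $y=Y_-$ a.e. Given the first, the third is centered exactly when the continuous finite variation process $[N,\bar X]-\int_t^\cdot\hat\sigma z\,ds$ is a local martingale, that is, when it vanishes. So the constraints say precisely that $m=\mu^\Q$ and $y=Y$ a.e., and that $(Y,z)$ solves the auxiliary BSDE on $[t,T]$ under $\Q$.

\smallskip
\emph{Step 3. Conditioning.}
Fix $\p\in\cP_0$ and let $\nu$ code $(\cY^\p_-,\cZ^\p,\mu^\p)$. Under $\p$, the variables \eqref{eq:tests} are centered for every $A\in\cF_r$, so they are centered conditionally on $\cF_t$. Thus, for a.e.\ $\omega$, $\nu$ solves under $\Q=\p^t_\omega$, and $\E^\Q[\eta_t]=\E^\p[\cY_t^\p|\cF_t](\omega)$. For a.e.\ $\omega$ we also have $\Q\in\cP_t^W$ and $\E^\Q[e^{k\Lambda_T}]<\infty$ for all $k$. The proof of Lemma~\ref{lem:lin} then applies under $\Q$ on $[t,T]$. It shows that all codes that solve under $\Q$ have the same $Y$, and hence the same value $\E^\Q[\eta_t]=\E^\Q[Y_t]$.
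\end{proof}

\begin{lemma}\label{lem:select}
Let $(v_t)_{t\in\D}$ be any upper semianalytic functions, let $V_t(\omega)=\sup_{\Q\in\cP(t,\omega)}v_t(\Q)$, and let $\p\in\cP_0$.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item $V_t$ is measurable for the universal completion of $\cF_t$, and $V_t\ge v_t(\p^t_\cdot)$, $\p$-a.s.
\item Let $\rho$ be an $\F$-stopping time with finitely many values, all in $\D$. Let $\theta$ be real and $\cF_\rho$-measurable, with $\theta<V_\rho$, $\p$-a.s. Then some $\p'\in\cP_0$ agrees with $\p$ on $\cF_\rho$ and satisfies $v_\rho((\p')^\rho_\cdot)>\theta$ a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\{V_t>x\}$ is the projection of an analytic set, and $V_t(\omega)=V_t(\omega_{\cdot\wedge t})$. With Assumption~\ref{ass:P}(ii), this gives (1). For (2), apply the Jankov--von Neumann theorem, for each value $r$ of $\rho$, to
\[
\{(\omega,\Q):\rho(\omega)=r,\ \Q\in\cP(r,\omega),\ v_r(\Q)>\theta(\omega)\}.
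\]
The sections of this set depend only on $\omega_{\cdot\wedge r}$, so we may evaluate the selector at $\omega_{\cdot\wedge r}$. After a change on a $\p$-null set, the selectors form an $\cF_\rho$-measurable kernel. Take $\p'=\int\Q_\omega\,\p(d\omega)$, whose conditional laws given $\cF_\rho$ are the $\Q_\omega$.
\end{proof}

\subsection{Existence through the auxiliary 2BSDE}

\begin{proposition}\label{prop:aux}
Under Assumptions~\ref{ass:P}--\ref{ass:data}, the auxiliary 2BSDE has a solution $(Y^b,Z^b,(M^{b,\p}),(K^{b,\p}))$ with
\begin{equation}\label{eq:esssup}
Y_t^b=\esssup_{\p'\in\cP_0(t,\p)}\cY_t^{\p'}\qquad\p\text{-a.s., for all }t\text{ and }\p\in\cP_0,
\end{equation}
and $(Y^b)^*+\big(\int_0^T|Z_s^b|_s^2ds+[M^{b,\p}]_T\big)^{1/2}+K_T^{b,\p}\in L^{p-}$.
\end{proposition}

\begin{proof}
Define $V$ as in Lemma~\ref{lem:select}, from the functions of Lemma~\ref{lem:meas}. Then $V_T=\xi^b$ a.s.\ under every measure in $\cP_0$. For $t<T$, let $t_n$ be the first point of $\D_n$ strictly after $t$. Put
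\[
Y^b_t=\limsup_nV_{t_n},\qquad Y_T^b=\xi^b,
\]
with infinite values replaced by $0$. This process is $\F^{\cP_0+}$-progressive. Fix $\p\in\cP_0$. When forming $\rho$ and $\theta$ below, we use $\cF_r$-measurable $\p$-versions of the $V_r$.

\smallskip
\emph{Step 1. A maximal inequality.}
From below, $V_r\ge-\E^\p[(\cY^\p)^*|\cF_r]$, and Doob's inequality applies. For $x>0$, let $\rho$ be the first $r\in\D_n$ with $V_r>x$, or $T$ if there is none. Use Lemma~\ref{lem:select}(2) with $\theta=x$ on $\{V_\rho>x\}$ and $\theta=V_\rho-1$ elsewhere. Then $\E^{\p'}[\cY_\rho^{\p'}|\cF_\rho]>x$ on $\{V_\rho>x\}$, so
\[
x^q\,\p\Big(\max_{r\in\D_n}V_r>x\Big)\le\sup_{\p'\in\cP_0}\E^{\p'}\big[((\cY^{\p'})^*)^q\big]<\infty,\qquad1<q<p.
\]
Since $n$ and $q<p$ are arbitrary, $\sup_{r\in\D}|V_r|\in L^{p-}$. Hence $(Y^b)^*\in L^{p-}$.

\smallskip
\emph{Step 2. An ordinary supermartingale.}
Given $r\in\D$ and $\varepsilon>0$, use Lemma~\ref{lem:select}(2) with $\rho=r$ and $\theta=V_r-\varepsilon$. Write \eqref{eq:rep} under the resulting $\p'$, and condition first on $\cF_r$. As $\p'=\p$ on $\cF_r$, the two measures have the same drift, generator and weights on $[0,r]$. Therefore
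\begin{equation}\label{eq:touch}
\cY_t^{\p'}\ge\E^\p\Big[\Gamma_{t,r}(V_r-\varepsilon)+\int_t^r\Gamma_{t,s}g_s^{\p,0}\,ds\,\Big|\,\cF_t^+\Big]\qquad\text{for all }t<r.
\end{equation}
If also $t\in\D$, then $V_t\ge\E^{\p'}[\cY_t^{\p'}|\cF_t]$. So \eqref{eq:local} holds with $W=V$ and $J=\int_0^\cdot g_s^0ds$. By Lemma~\ref{lem:one}, $\Gamma V+\int_0^\cdot\Gamma g^0ds$ is a supermartingale along $\D$ for some weight $\Gamma$. This weight is continuous and positive. Doob's regularization theorem thus shows that $V$ a.s.\ has right limits along $\D$, that $Y^b$ is a.s.\ c\`adl\`ag, and that
\[
S=\Gamma Y^b+\int_0^\cdot\Gamma_sg_s^0\,ds\quad\text{is an $\F^\p$-supermartingale.}
\]

\smallskip
\emph{Step 3. Decomposition and estimates.}
It follows that $Y^b$ is a special semimartingale. Write it in the form \eqref{eq:aux}, with components $Z,M$ and defect $K$, and put $N=\int_0^\cdot Z\cdot dX^c+M$. Let $\alpha,\beta$ be the coefficients of $\Gamma$. By the product rule, the Doob--Meyer decomposition $S=S_0+L-A$ satisfies
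\[
dN=\Gamma^{-1}dL-Y^b\beta\cdot dX^c,\qquad dK=\Gamma^{-1}dA+\big(g^0-g(Y^b,Z)+\alpha Y^b+\beta\cdot\hat\sigma Z\big)ds.
\]
Consequently,
\begin{align*}
[N]_T^{1/2}&\le(\Gamma^{-1})^*[L]_T^{1/2}+C\sqrt T\,(Y^b)^*,\\
\Var(K)&\le(\Gamma^{-1})^*A_T+2(Y^b)^*\int_0^T\kappa_s\,ds+2C\sqrt T\,[N]_T^{1/2}.
\end{align*}
We have $S^*\in L^{p-}$ by Step 1 and \eqref{eq:data}. So both left-hand sides lie in $L^{p-}$, by \eqref{eq:DM} and \eqref{eq:mom}. Set $M^{b,\p}=M$ and $K^{b,\p}=K$.

To free $Z$ from $\p$, note that $[Y^b,X]=\int_0^\cdot\hat\sigma Z\,ds$, and take Karandikar's version of this bracket at dyadic times. Let $D^n_s$ be its slope over the last interval of $\D_n$ ending strictly before $s$, or $0$ if there is none. Put $Z^b_s=\hat\sigma_s^\oplus\lim_nD_s^n$ where the limit exists, and $0$ elsewhere, with $\oplus$ the pseudo-inverse. This process is $\F^{\cP_0+}$-predictable. By Lebesgue's differentiation theorem, $|Z^b_s-Z_s|_s=0$ a.e.\ under each $\p$.

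\smallskip
\emph{Step 4. Approximation from below.}
We have $V_{t_n}\ge\E^\p[\cY_{t_n}^\p|\cF_{t_n}]$, and the right-hand side tends to $\cY_t^\p$ in $L^1$. Hence $Y^b\ge\cY^\p$, $\p$-a.s., for every $\p\in\cP_0$. Next fix $t<T$, and let $\p_n\in\cP_0(t,\p)$ be the measure in \eqref{eq:touch} for $r=t_n$ and $\varepsilon=1/n$. The bounds on the coefficients of the corresponding weights give $\sup_{t\le s\le t_n}|\Gamma^n_{t,s}-1|\to0$ in probability. By \eqref{eq:mom} and Step 1, the right-hand side of \eqref{eq:touch} tends to $Y_t^b$ in $L^1(\p)$. Thus
\begin{equation}\label{eq:approx}
Y_t^b-\cY_t^{\p_n}\ge0\qquad\text{and}\qquad\E^{\p}\big[Y_t^b-\cY_t^{\p_n}\big]\longrightarrow0.
\end{equation}
For $t=T$ this holds with $\p_n=\p$. In particular, \eqref{eq:esssup} is proved.

\smallskip
\emph{Step 5. The defect is nondecreasing.}
Let $t<r$ lie in $\D$, and take $\p_n\in\cP_0(r,\p)$ from \eqref{eq:approx} at time $r$. On $[0,r]$ and under $\p$, the process $\cY^{\p_n}$ has zero defect, and $\delta^n=Y^b-\cY^{\p_n}\ge0$. Lemma~\ref{lem:lin} gives weights with
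\[
0\le\delta_t^n=\E^\p\Big[\Gamma^n_{t,r}\delta_r^n+\int_t^r\Gamma_{t,s}^n\,dK_s\,\Big|\,\cF_t^+\Big].
\]
Moreover $\E^\p[\Gamma_{t,r}^n\delta_r^n]\to0$, by \eqref{eq:holder}. So \eqref{eq:local} holds with $W=0$ and $J=-K$. By Lemma~\ref{lem:one}, $\int_0^\cdot\Gamma\,dK$ is a submartingale along $\D$ for some weight $\Gamma$, and hence an $\F^\p$-submartingale by right-continuity. A predictable submartingale of finite variation is nondecreasing, by uniqueness of the canonical decomposition. As $\Gamma>0$, $K$ is nondecreasing.

\smallskip
\emph{Step 6. Minimality.}
Take $\p_n$ from \eqref{eq:approx} at time $t$. Apply Lemma~\ref{lem:lin} under $\p_n$ to $Y^b$ and $\cY^{\p_n}$, which agree at $T$. With $I_n=\int_t^T\Gamma_{t,s}^n\,dK_s^{b,\p_n}\ge0$, we obtain
\[
\E^{\p_n}[I_n]=\E^\p[Y_t^b-\cY_t^{\p_n}]\to0,\qquad K_T^{b,\p_n}-K_t^{b,\p_n}\le I_n\sup_{s\ge t}(\Gamma_{t,s}^n)^{-1}.
\]
By Step 3 and \eqref{eq:holder}, $\E^{\p_n}[K_T^{b,\p_n}-K_t^{b,\p_n}]\to0$. The essential infimum in the minimality condition is therefore nonnegative with $\p$-mean zero, so it vanishes.
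\end{proof}

For the second part of the next statement, fix $\chi>0$ and put
\[
w=e^{\chi\Lambda/2},\qquad R_t^\p=w_T|\xi^b|+\int_t^Tw_s|g_s^{\p,0}|\,ds.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:P}--\ref{ass:data} hold.
\begin{enumerate}[label=(\arabic*)]
\item The 2BSDE \eqref{eq:erratic} has the solution
\begin{equation}\label{eq:decomp}
\begin{gathered}
Y_t=Y_t^b\ind_{t<\tau}+\xi_\tau^a\ind_{t\ge\tau},\qquad Z_t=Z_t^b\ind_{t\le\tau},\qquad U_t=(\xi_t^a-Y_{t-}^b)\ind_{t\le\tau},\\
M_t^\p=M_{t\wedge\tau}^{b,\p},\qquad K_t^\p=K_{t\wedge\tau}^{b,\p},
\end{gathered}
\end{equation}
and $Y^*+\big(\int_0^T|Z_s|_s^2ds+\int_0^T|U_s|^2dH_s+[M^\p]_T\big)^{1/2}+K_T^\p\in L^{p-}$.
\item Suppose in addition that
\begin{equation}\label{eq:weighted}
\sup_{\p\in\cP_0}\E^\p\Big[w_T^2|\xi|^2+(R_0^\p)^2+\int_0^Tw_s^2|\xi_s^a|^2ds\Big]<\infty.
\end{equation}
Then \eqref{eq:norm} is finite if and only if $\sup_\p\E^\p[((wY)^*)^2]<\infty$. This is the case if $p>2$, or if
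\begin{equation}\label{eq:phi}
\sup_{\p\in\cP_0}\E^\p\Big[\sup_{t\in\D}\ \esssup_{\p'\in\cP_0(t,\p)}\E^{\p'}\big[(R_t^{\p'})^2\,\big|\,\cF_t^+\big]\Big]<\infty.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1. The equation.}
Define $Y^b_{t-}$ as an upper limit along the dyadic grids from the left, set to $0$ at $t=0$ and where it is infinite. Then $U$ is $\G^{\cP_0+}$-predictable. By immersion, \eqref{eq:aux} holds in $\G^\p$ and $M^{b,\p}$ remains a martingale. Neither $Y^b$ nor $M^{b,\p}$ jumps at $\tau$. Hence $[M^\p,H]=0$ and $Y=Y^b_{\cdot\wedge\tau}+\int_0^\cdot U\,dH$. Also $F^\p(Y,Z,U)=-g^\p(Y^b,Z^b)$ a.e.\ before $\tau$, and $Y_T=\xi$. So stopping \eqref{eq:aux} at $\tau$ gives \eqref{eq:erratic}. The $L^{p-}$ bound follows from Proposition~\ref{prop:aux}, since $Y^*\le(Y^b)^*+|\xi|$ and $|U_\tau|\le2Y^*$ on $\{\tau\le T\}$.

\smallskip
\emph{Step 2. Minimality.}
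By monotonicity and immersion,
\[
0\le\E^{\p'}[K_T^{\p'}-K_t^{\p'}|\cG_t]\le\E^{\p'}[K_T^{b,\p'}-K_t^{b,\p'}|\cF_t^+].
\]
Taking the essential infimum over $\p'\in\cP_0(t,\p)$ proves (1).

\smallskip
\emph{Step 3. Square integrability of $Y$.}
If $p>2$, then $(wY)^*\in L^{p-}$ gives the bound. In general, \eqref{eq:rep} with $r=T$, \eqref{eq:mom} and the Cauchy--Schwarz inequality give $|w_t\cY_t^{\p'}|^2\le c\,\E^{\p'}[(R_t^{\p'})^2|\cF_t^+]$. By \eqref{eq:esssup} and right-continuity, \eqref{eq:phi} therefore bounds $(wY^b)^*$ in $L^2(\p)$, uniformly in $\p$. Finally, $(wY)^*\le(wY^b)^*+w_T|\xi|$.

\smallskip
\emph{Step 4. The other components.}
Suppose that $(wY)^*$ is bounded in $L^2(\p)$, uniformly in $\p$. The term in $U$ of \eqref{eq:norm} is then finite, by \eqref{eq:decomp} and \eqref{eq:weighted}. The process $\int_0^{\cdot\wedge\tau}w|Y|\lambda\,ds$ is the compensator of $\int_0^\cdot w|Y_-|\,dH\le(wY)^*$. So, by the Garsia--Neveu lemma,
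\[
\Theta=(wY)^*+\int_0^{T\wedge\tau}w_s(\lambda_s|Y_s|+|g_s^0|)\,ds
\]
is uniformly bounded in $L^2(\p)$. Put $N=\int_0^\cdot Z\cdot dX^c+M$. The product rule gives
\[
S:=\int_0^\cdot w\,dN-\int_0^\cdot w\,dK=w_{\cdot\wedge\tau}Y-Y_0-\int_0^\cdot wU\,dH+\int_0^{\cdot\wedge\tau}w\Big(g(Y,Z)-\frac\chi2\lambda Y\Big)ds.
\]
On an interval $I$ of length $\ell$, the oscillation of $S$ is at most $c\Theta+C\sqrt\ell\,B_I$, where $B_I^2=\int_Iw_s^2|Z_s|_s^2ds\le\int_Iw^2d[N]$. Thus \eqref{eq:DM} gives
\[
\Big\|\int_Iw\,dK\Big\|_2+\Big\|\Big(\int_Iw^2d[N]\Big)^{1/2}\Big\|_2\le c\|\Theta\|_2+c\sqrt\ell\,\|B_I\|_2 .
\]
The same holds after stopping when $\int_0^\cdot w_s^2|Z_s|_s^2ds$ reaches $n$, and then the last term is finite. Choose $\ell$ with $c\sqrt\ell\le1/2$, absorb that term, and let $n\to\infty$. Summing over finitely many intervals and using $w\ge1$ proves (2).
\end{proof}

\begin{remark}
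In \eqref{eq:decomp} we stop $M^{b,\p}$ and $K^{b,\p}$, as the remark after \cite[Theorem 1]{GM} prescribes for $K^{b,\p}$. We write $\ind_{t\le\tau}$ in $Z$ and $U$, as in \cite{KLN}, so that they are predictable and $U$ carries the jump. Conditions of the type \eqref{eq:phi} are customary for 2BSDEs; see \cite{STZ,PTZ}.
\end{remark}

\subsection{Comparison and uniqueness}

\begin{theorem}[Comparison]\label{thm:comp}
Let Assumptions~\ref{ass:P} and \ref{ass:tau} hold. Let $Y$ and $\tilde Y$ be the first components of solutions of \eqref{eq:erratic} for data $(\xi,f)$ and $(\tilde\xi,\tilde f)$ satisfying Assumption~\ref{ass:data}. Suppose that $\xi^a=\tilde\xi^a$, and that $\xi^b\ge\tilde\xi^b$ and $g^\p\ge\tilde g^\p$ under every $\p\in\cP_0$. Then $Y\ge\tilde Y$, $\p$-a.s., for every $\p\in\cP_0$.
\end{theorem}

The condition on the generators holds when $F^\p\le\tilde F^\p$. The minus sign in \eqref{eq:erratic} dictates this direction, which is opposite to the one printed in \cite{GM}. No monotonicity in $u$ is needed.

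\begin{proof}
Put $\delta=\tilde Y-Y$, so that $\delta=0$ from $\tau$ on and $\delta_T\le0$. Choose $q>1$ such that $\zeta=\sup_{r\in\D}|\delta_r|^q$ satisfies $\bar c:=\sup_\p\E^\p[\zeta]<\infty$. Fix $t<T$.

\smallskip
\emph{Step 1. An estimate under each measure.}
Since $M$ and $K$ do not jump at $\tau$, the equation gives $U_\tau=\xi_\tau^a-Y_{\tau-}$ on $\{\tau\le T\}$. By compensation, $\lambda(U-\xi^a+Y_-)=0$ a.e.\ before $\tau$. So $F(Y,Z,U)=-g(Y,Z)$ there, and the same applies to $\tilde Y$. Thus, on $[0,T\wedge\tau]$,
\[
d\delta=\big(g(Y,Z)-\tilde g(\tilde Y,\tilde Z)\big)ds+(\tilde Z-Z)\cdot dX^c+d(\tilde M-M)-\delta_-\,dH+dK-d\tilde K.
\]
Linearize $g(\tilde Y,\tilde Z)-g(Y,Z)$ as in \eqref{eq:ab}. Let $\Gamma$ be the $\G^\p$-weight with coefficients $(\alpha+\lambda,\beta)$ up to $\tau$, and zero afterwards. The extra $\lambda$ compensates $\delta_-dH$. Since $g\ge\tilde g$, the process $\Gamma\delta+\int_0^\cdot\Gamma\,d\tilde K$ is a local martingale plus a nondecreasing process.

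For $k>1$, let $\rho=T\wedge\inf\{s\ge t:\Gamma_{t,s}\ge k\}$. Optional sampling on $[t,\rho]$ is justified by the integrable bound $k(\delta^*+\tilde K_T)$. It gives
\[
\delta_t\le k\,\E^\p[\tilde K_T-\tilde K_t|\cG_t]+k\,\E^\p[\delta^*\ind_{\rho<T}|\cG_t].
\]
By \eqref{eq:mom}, $\p(\rho<T|\cG_t)\le ck^{-2q/(q-1)}$. H\"older's inequality now yields, under every $\p\in\cP_0$,
\begin{equation}\label{eq:cmp}
\delta_t\le k\,\E^\p[\tilde K_T^\p-\tilde K_t^\p|\cG_t]+\frac ck\,\E^\p[\zeta|\cG_t]^{1/q}.
\end{equation}

\smallskip
\emph{Step 2. Changing the measure.}
Fix $\p$. By minimality, there are $\p_n\in\cP_0(t,\p)$ with $\inf_n\E^{\p_n}[\tilde K_T^{\p_n}-\tilde K_t^{\p_n}|\cG_t]=0$, $\p$-a.s. It suffices to show that
\begin{equation}\label{eq:finite}
\sup_n\E^{\p_n}[\zeta|\cG_t]<\infty\qquad\p\text{-a.s.\ on }\{t<\tau\}.
\end{equation}
Indeed, we may then write \eqref{eq:cmp} under $\p_n$, take the infimum over $n$, and let $k\to\infty$. This gives $\delta_t\le0$, and right-continuity concludes.

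To prove \eqref{eq:finite}, replace $\zeta$ by a nonnegative Borel minorant that equals it a.s.\ under every $\p_n$. Integrate this minorant against the conditional law of $\tau$, which does not depend on the measure. We obtain a Borel function $\bar\zeta$ on $\Omega$, whose mean is at most $\bar c$ under every measure in $\cP_0$. Apply Lemma~\ref{lem:select} to $v_r(\Q)=\E^\Q[\bar\zeta]$, and call the resulting supremum $\bar V_r$. Part (2), with $\theta=\bar V_r\wedge j-1/j$ and $j\to\infty$, gives $\E^\p[\bar V_r]\le\bar c$. By Fatou's lemma, $\bar V=\liminf_j\bar V_{t_j}$ is $\p$-a.s.\ finite, where $t_j\downarrow t$ are dyadic and larger than $t$. Part (1) and backward martingale convergence give $\E^{\p_n}[\bar\zeta|\cF_t^+]\le\bar V$, under $\p_n$ and hence under $\p$. Therefore $\E^{\p_n}[\zeta|\cG_t]\le e^{\Lambda_t}\bar V$ on $\{t<\tau\}$.
\end{proof}

\begin{corollary}[Uniqueness]\label{cor:unique}
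Under Assumptions~\ref{ass:P}--\ref{ass:data}, \eqref{eq:decomp} is the only solution of \eqref{eq:erratic} in the sense of Definition~\ref{def:sol}. Here two integrands $Z$, or two integrands $U$, are identified when they have the same stochastic integral under every $\p$. The solution of the auxiliary 2BSDE is also unique.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:comp} determines $Y$. Its jump at $\tau$ determines $\int U\,dH$, and $[Y,X]$ determines $\hat\sigma Z$. The canonical decomposition then determines $M^\p$ and $K^\p$. Steps 1 and 2 of the proof of Theorem~\ref{thm:main} turn any solution of the auxiliary 2BSDE into a solution of \eqref{eq:erratic}. As $\p(\tau>T|\cF_T)>0$, the latter determines the former.
\end{proof}

\appendix
\section{Square-integrable data do not give a square-integrable solution}\label{app}

Take $d=1$, $\lambda=1$, $f=0$, $\xi^a=0$ and $\xi^b=|1+X_T|^{1/2}$. Let $\cP(t,\omega)$ consist of the laws in $\cP_t^W$ that follow $\omega$ up to $t$ and under which, on $[t,T]$, $1+X$ is a positive local martingale and $\hat\sigma>0$ a.e. After localization as in Lemma~\ref{lem:meas}, these requirements are countably many Borel constraints. They are preserved by conditioning and pasting, so Assumption~\ref{ass:P} holds.

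We have $\E^\p|\xi^b|^2\le1$ for all $\p\in\cP_0$, and $\cY_t^\p=\E^\p[\xi^b|\cF_t^+]$ is a square-integrable martingale. So the hypotheses of \cite[Theorem 1]{GM} hold, with $\tau$ an independent exponential time. Condition \eqref{eq:weighted} holds as well.

Let $t<r<T$. Follow $\p$ up to time $r$, and then let $1+X$ be a driftless geometric Brownian motion with volatility $\varepsilon$. By \eqref{eq:esssup},
\[
Y_t^b\ge e^{-\varepsilon^2(T-r)/8}\,\E^\p\big[(1+X_r)^{1/2}\,\big|\,\cF_t^+\big].
\]
Letting $\varepsilon\downarrow0$ and $r\downarrow t$ gives $Y_t^b\ge(1+X_t)^{1/2}$. Now let $\p_n$ be the law under which $1+X$ is a driftless geometric Brownian motion with volatility $n$. For a Brownian motion $B$,
\[
\E^{\p_n}[(Y^*)^2]\ge e^{-T}\,\E\Big[\sup_{s\le n^2T}e^{B_s-s/2}\Big]\longrightarrow\infty,
\]
because $\sup_{s\ge0}e^{B_s-s/2}$ exceeds $x\ge1$ with probability $1/x$. By Corollary~\ref{cor:unique}, no solution makes \eqref{eq:norm} finite. An additional condition such as \eqref{eq:phi} is therefore needed.

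\end{document}
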